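# SHARP CONVERGENCE CONSTANTS FOR FROZEN AND UNFROZEN TWO-POINT METHODS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best constants, asymptotically in the dimension $k$, in convergence criteria for the frozen secant-type method of Argyros and George and for the secant method. Both methods use the componentwise divided difference on Euclidean $\mathbb R^k$. Suppose that the normalized mapping differs from the identity by a term with Lipschitz constant $\varepsilon$ in each variable and $\delta$ in all variables together. The frozen method converges if $2\varepsilon\sqrt k+\delta<1$, and the secant method converges if $2(\sqrt3-1)\varepsilon\sqrt k+7\delta<1$. Examples with $\delta=O(k^{-1/2})$ show that neither coefficient of $\varepsilon\sqrt k$ can be lowered. For mappings whose normalized derivative is $L$-Lipschitz, the worst-case radii of convergence are asymptotic to $\pi/(4L\log k)$ and $2\pi/(3\sqrt3\,L\log k)$, respectively.

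2020 *Mathematics Subject Classification*: 65H10, 65J15, 47A30.

*Key words and phrases*: divided difference, frozen secant-type method, nondifferentiable mapping, radius of convergence, triangular truncation.

**1. Introduction.** We are concerned with approximating a solution $x_*$ of

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^k\to\mathbb R^k$ is continuous. Vectors carry the Euclidean norm and matrices the induced norm. The open ball with center $x$ and radius $R$ is $U(x,R)$, and $e_1,\dots,e_k$ is the standard basis.

Given $x\ne y$, call the points

$$p_j=(x^{(1)},\dots,x^{(j)},y^{(j+1)},\dots,y^{(k)}),\qquad 0\le j\le k,$$

the *vertices* of the pair $(x,y)$. The componentwise divided difference has columns

$$[x,y;F]e_j=\frac{F(p_j)-F(p_{j-1})}{x^{(j)}-y^{(j)}}.\tag{1.2}$$

The pair is *tied* if $x^{(j)}=y^{(j)}$ for some $j$. For each such $j$ we replace (1.2) by $(F(p_j+\tau e_j)-F(p_j))/\tau$, where $\tau=\|x-y\|/\sqrt k$. In all cases $[x,y;F](x-y)=F(x)-F(y)$.

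**Description of the methods.** Start from an untied pair $x_{-1},x_0$, and let

$$x_{n+1}=x_n-B_n^{-1}F(x_n),\qquad n\ge0,\tag{1.3}$$

stopping if $F(x_n)=0$. The *secant method* always takes $B_n=[x_{n-1},x_n;F]$. The *frozen method* of Argyros and George [2] does so when $x_{n-1},x_n$ are untied, and otherwise takes $B_n=B_{n-1}$. Neither method uses derivatives.

Convergence conditions for such methods are usually imposed on the divided differences. Hölder conditions appear in [13], and majorants that allow nondifferentiable mappings appear in [2, 6, 7]. In particular, the local analysis in [2] rests on the contraction condition $w+w_0<1$. Here $w$ bounds the normalized variation of $[x,y;F]$, and $w_0$ bounds its normalized distance from a fixed matrix. Superlinear convergence for scalar and for certain composite semismooth equations is studied in [12].

To verify a majorant condition from information on $F$, one usually estimates (1.2) column by column, at the price of a factor $\sqrt k$. The same factor occurs in bounds for the Itoh–Abe discrete gradient, which is (1.2) for a scalar function; see [4, Lemma 3.3] and [15]. We ask how far the resulting criteria can be improved for the following two classes, defined precisely in Sections 2 and 3.

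- *Nondifferentiable mappings.* After normalization, $F-I$ has Lipschitz constant $\varepsilon$ in each variable and $\delta$ jointly. The majorants $w_0=\varepsilon\sqrt k$ and $w=2\varepsilon\sqrt k$ give the criterion $\varepsilon\sqrt k<1/3$.
- *Mappings with an $L$-Lipschitz derivative.* Columnwise majorants give a radius of order $1/(L\sqrt k)$. For comparison, the radius for Newton's method is $2/(3L)$ in every dimension [14].

We obtain the following worst-case limits as $k\to\infty$.

| | Frozen method | Secant method |
|---|---|---|
| Critical value of $\varepsilon\sqrt k$, when also $\delta\to0$ | $1/2$ | $(1+\sqrt3)/4$ |
| Radius of convergence times $L\log k$ | $\pi/4$ | $2\pi/(3\sqrt3)$ |

Each entry is proved by a convergence theorem and a matching example. The first column limits every possible refinement of the analysis in [2] on these classes. The second shows how much is lost by freezing the matrix.

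The factor $\pi^{-1}\log k$ is the known asymptotic norm of triangular truncation [1, 9], whose logarithmic growth goes back to [8]. It entered the analysis of linear iterations in [11]. Our Lemma 3.1 is a maximal inequality of Rademacher–Menshov type (see [3]), and two of our examples use the classical discrete Hilbert transform. That (1.2) can behave worse than the mean of $F'$ over a segment was shown, for orders of convergence, in [5]. To our knowledge, the four constants in the table are new.

Both methods are invariant under translations and under multiplication of $F$ by an invertible matrix. In the proofs we therefore take $x_*=0$ and write $F(x)=x+G(x)$ and $B_n=I+E_n$. When $B_n$ is invertible, (1.3) is equivalent to

$$x_{n+1}=E_n(x_n-x_{n+1})-G(x_n).\tag{1.4}$$

Sections 2 and 3 contain the convergence analysis for the two classes. The extremal examples are constructed in Section 4.

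**2. Convergence analysis for nondifferentiable mappings.** We use the following *conditions* $(\mathcal A)$, in which $\varepsilon,\delta>0$:

$(\mathcal A_1)$ $F(x_*)=0$, $A$ is an invertible matrix, and $G(x):=A^{-1}F(x_*+x)-x$.

$(\mathcal A_2)$ $\|G(x+se_j)-G(x)\|\le\varepsilon|s|$ for all $x$, $s$ and $j$.

$(\mathcal A_3)$ $\|G(x)-G(y)\|\le\delta\|x-y\|$ for all $x,y$.

Put

$$\alpha=\sqrt3-1,\qquad\beta=1-\alpha,\qquad\gamma=1-\alpha^2.$$

These numbers satisfy

$$\alpha^2=2\beta,\qquad1+\beta^2=2\alpha^2,\qquad1+\beta=\sqrt3\,\alpha,\qquad\gamma-\alpha\beta=\beta.\tag{2.1}$$

Our analysis of the secant method rests on an inequality for whole sequences.

LEMMA 2.1. *For $n\in\mathbb Z$, let $v_n\in[-1,1]^k$ and $x_n\in\mathbb R^k$, with only finitely many $x_n$ nonzero. Set*

$$P_n=k^{-1/2}\langle v_n,x_n-x_{n+1}\rangle,\qquad Z_n=k^{-1/2}\langle v_n,x_{n-1}-x_n\rangle.$$

*Then there are $\lambda_n\in[1/2,3/2]$ such that*

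$$\sum_n\lambda_n\big(P_n-2\alpha\|x_{n+1}\|\big)\le\sum_n|Z_n|.\tag{2.2}$$

*Proof.* We start with two scalar inequalities. For $i,i'\in\{0,1\}$ and $y\in\mathbb R$,

$$2(\alpha-i'+\beta i)y\le y^2+\alpha^2+\gamma(i-i')-\tfrac i3(1-y)^2-\tfrac{i'}3(\beta+y)^2.\tag{2.3}$$

Indeed, for $(i',i)=(0,0),(0,1),(1,0),(1,1)$, the right side minus the left side equals, respectively,

$$(y-\alpha)^2,\qquad\tfrac23(1-y)^2,\qquad\tfrac23(\beta+y)^2,\qquad\tfrac13(y+\alpha)^2.$$

Next, let $r,r'\ge0$ and $\mu=\alpha(r-r')/(r+r')$, with $\mu=0$ if $r=r'=0$. For $i\in\{0,1\}$ and $y,y'\in\mathbb R$,

$$(\gamma i-\alpha\beta)(r-r')-\tfrac i3\big[r(1-y)^2+r'(\beta+y')^2\big]\le\mu\big[i(ry-r'y')-\alpha^2r'\big].\tag{2.4}$$

For $i=0$, the right side minus the left side is $\beta\mu(r-r')\ge0$. For $i=1$, apply $-u^2/3\le-\mu u+3\mu^2/4$ to $u=1-y$ and to $u=\beta+y'$. By (2.1), the left side minus the right side is then at most

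$$\beta(r-r')-\mu(r-\beta r')+\tfrac34\mu^2(r+r')=\Big(\tfrac34-\tfrac{\sqrt3}2\Big)\mu^2(r+r')\le0.$$

Now let $J$ be uniformly distributed on $\{1,\dots,k\}$, and choose random signs $\sigma_n\in\{-1,1\}$ with $\mathbb E(\sigma_n\mid J)=v_n^{(J)}$. Put

$$r_n=\|x_n\|,\qquad X_n=\sqrt k\,x_n^{(J)},\qquad y_n=\alpha\sigma_nX_n/r_n,\qquad i_n=\tfrac12(1+\sigma_n\sigma_{n+1}),$$

with $y_n=0$ if $r_n=0$. Then $\mathbb E\sigma_nX_m=k^{-1/2}\langle v_n,x_m\rangle$ and $\mathbb E\,r_ny_n^2=\alpha^2r_n$. Moreover,

$$\begin{aligned}
2(\alpha-i_{n-1}+\beta i_n)r_ny_n&=\alpha X_n(-\sigma_{n-1}+\alpha\sigma_n+\beta\sigma_{n+1}),\\
i_n(r_ny_n-r_{n+1}y_{n+1})&=\tfrac\alpha2(\sigma_n+\sigma_{n+1})(X_n-X_{n+1}).
\end{aligned}$$

Apply (2.3) with $(i',i,y)=(i_{n-1},i_n,y_n)$, multiply by $r_n$, sum, and take expectations. After shifting indices, we get

$$\begin{aligned}
\alpha\sum_n(P_n+\beta Z_n)\le{}&2\alpha^2\sum_nr_{n+1}+\mathbb E\sum_n\gamma i_n(r_n-r_{n+1})\\
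&-\mathbb E\sum_n\tfrac{i_n}3\big[r_n(1-y_n)^2+r_{n+1}(\beta+y_{n+1})^2\big].
\end{aligned}$$

Since $\sum_n(r_n-r_{n+1})=0$, we may replace $\gamma i_n$ by $\gamma i_n-\alpha\beta$. Let $\mu_n$ be the value of $\mu$ for $(r_n,r_{n+1})$. By (2.4), the last two terms together are at most

$$\sum_n\mu_n\big[\tfrac\alpha2(P_n+Z_{n+1})-\alpha^2r_{n+1}\big].$$

Dividing by $\alpha$ and rearranging gives

$$\sum_n(1-\mu_n/2)(P_n-2\alpha r_{n+1})\le\sum_n(\mu_{n-1}/2-\beta)Z_n.$$

As $|\mu_n|\le\alpha<1$ and $\alpha/2+\beta<1$, this proves (2.2). ∎

THEOREM 2.2. *Assume conditions $(\mathcal A)$, and let $x_{-1},x_0$ be any untied pair.*

(a) *If $2\varepsilon\sqrt k+\delta<1$, then both methods are well defined and converge to $x_*$.*

(b) *If $q:=2(\sqrt3-1)\varepsilon\sqrt k+7\delta<1$, then the secant method is well defined and converges to $x_*$, with*

$$\sum_{n\ge1}\|x_n-x_*\|\le\frac3{1-q}\big(\|x_{-1}-x_*\|+\|x_0-x_*\|\big).$$

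*Proof.* Write $\kappa=\varepsilon\sqrt k$ and $r_n=\|x_n\|$. Every column of $E_n$ has norm at most $\varepsilon$. Hence $\|E_n\|\le\kappa<1$, and $B_n$ is invertible. By (1.4), $(1-\kappa)r_{n+1}\le(\kappa+\delta)r_n$, which proves (a).

For (b), fix $M$. For $0\le n<M$, choose a unit vector $\xi_n$ with $\langle\xi_n,x_{n+1}\rangle=r_{n+1}$, and set

$$v_n=E_n^T\xi_n/\varepsilon\in[-1,1]^k.$$

Equation (1.4) and the identity $E_n(x_{n-1}-x_n)=G(x_{n-1})-G(x_n)$ give

$$\kappa P_n\ge r_{n+1}-\delta r_n,\qquad\kappa|Z_n|\le\delta(r_{n-1}+r_n).$$

Extend $x_{-1},\dots,x_M$ and $v_0,\dots,v_{M-1}$ by zeros, and multiply (2.2) by $\kappa$. With $S=r_1+\dots+r_M$ and $s=r_{-1}+r_0$, we obtain

$$\tfrac12(1-2\alpha\kappa)S-\tfrac32\delta(S+s)-3\alpha\kappa s\le2\delta(S+s).$$

Thus $(1-q)S\le(6\alpha\kappa+7\delta)s\le3s$. Since $M$ is arbitrary, (b) follows. ∎

Neither coefficient of $\varepsilon\sqrt k$ can be lowered, even if only local convergence is required.

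THEOREM 2.3. (a) *Let $k\ge8$ and $2\varepsilon\sqrt{k-6}>1$. There is a mapping satisfying $(\mathcal A)$ with $\delta=\varepsilon$ such that every neighborhood of $(x_*,x_*)$ contains a nonempty open set of starting pairs from which the frozen method diverges to infinity.*

(b) *Let $\kappa_0>(1+\sqrt3)/4$. For all large $k$ there is a mapping satisfying $(\mathcal A)$, with $\varepsilon\sqrt k\le\kappa_0$ and $\delta\le C(\kappa_0)/\sqrt k$, for which every neighborhood of $x_*$ contains a $4$-cycle of the secant method. Consecutive points of these cycles are untied.*

This is proved in Examples 4.1 and 4.2.

REMARK 2.4. Take $\varepsilon=\delta=0.6/\sqrt k$ with $k$ large. For the mapping of Theorem 2.3(a), the frozen method has no convergence ball, while the secant method converges from every untied pair.

The mapping in Theorem 2.3(b) is only shown to satisfy $(\mathcal A_3)$ with $\delta$ a constant multiple of $\varepsilon$. We do not claim that the secant constant remains optimal under the extra restriction $\delta=\varepsilon$. The coefficients of $\delta$ in Theorem 2.2 have not been optimized.

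**3. Local convergence analysis for differentiable mappings.** We now use *conditions* $(\mathcal C)$, in which $L>0$:

$(\mathcal C_1)$ $F$ is differentiable, $F(x_*)=0$, and $F'(x_*)$ is invertible.

$(\mathcal C_2)$ $\|F'(x_*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ for all $x,y$.

We normalize so that $x_*=0$ and $F'(0)=I$. In this section, $C$ denotes absolute constants.

LEMMA 3.1. *Let $V:[0,1]\to\mathbb R^k$ satisfy $V(0)=0$ and $\|V(s)-V(t)\|^2\le|s-t|$. Then*

$$\|V\|_*:=\Big(\sum_{j=1}^k\max_t|V^{(j)}(t)|^2\Big)^{1/2}\le\frac1\pi\log k+C.$$

*Proof.* Extend $W(t)=V(t)-tV(1)$ with period $1$. We have $\|V-W\|_*\le1$. For $0\le s\le1$, the norm of $W(t+s)-W(t)$ is at most $\sqrt s+s$ when $0\le t\le1-s$, and at most $3\sqrt s$ for every $t$. If $c_r\in\mathbb C^k$ are the Fourier coefficients of $W$, Parseval's identity gives

$$S(s):=\sum_r4\sin^2(\pi rs)\|c_r\|^2\le s+12s^{3/2},\qquad0\le s\le1.\tag{3.1}$$

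By periodicity, $S\le13$ everywhere.

Put $b=1/(2k)$. For $|r|\le k$ we have $|\sin(\pi rb)|\ge|r|/k$. For $|r|>k$, the mean of $4\sin^2(\pi rs)$ over $[0,b]$ exceeds $1$. Hence (3.1) implies

$$\sum_{|r|\le k}r^2\|c_r\|^2\le2k,\qquad\sum_{|r|>k}\|c_r\|^2\le4/k.\tag{3.2}$$

Also,

$$2\pi^2|r|=\int_0^\infty\frac{4\sin^2(\pi rs)}{s^2}\,ds\le4\pi^2r^2b+\int_b^\infty\frac{4\sin^2(\pi rs)}{s^2}\,ds.$$

Multiply by $\|c_r\|^2$ and sum over $|r|\le k$. Since $\int_b^\infty S(s)s^{-2}\,ds\le\log k+C$, it follows from (3.2) that

$$\sum_r\min(|r|,k)\|c_r\|^2\le\frac{\log k}{2\pi^2}+C.\tag{3.3}$$

Let $W_b(t)$ be the mean of $W$ over $[t-b,t+b]$. Then $\|W-W_b\|_*\le3\sqrt{kb}\le3$. Averaging multiplies $c_r$, $r\neq0$, by a number of modulus at most $a_r=\min(1,k/|r|)$. By the Cauchy–Schwarz inequality in each coordinate, followed by (3.3),

$$\|W_b-c_0\|_*^2\le\sum_{r\ne0}\frac{a_r}{|r|}\ \sum_{r\ne0}|r|a_r\|c_r\|^2\le(2\log k+4)\Big(\frac{\log k}{2\pi^2}+C\Big).$$

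Finally, $\|c_0\|\le2$, and the triangle inequality completes the proof. ∎

LEMMA 3.2. *There is an absolute constant $C_0$ such that, under conditions $(\mathcal C)$, for all $x\ne y$,*

$$\|[x,y;F]-F'(y)\|\le K\|x-y\|,\qquad K:=L\Big(\frac1\pi\log k+C_0\Big).$$

*Proof.* Let $h=x-y$. Parametrize the polygon $p_0p_1\dots p_k$ by $p(t)$, $0\le t\le1$, traversing its $j$th edge at constant speed in time $|h^{(j)}|^2/\|h\|^2$. The edges are orthogonal, so $\|p(s)-p(t)\|^2\le\|h\|^2|s-t|$.

For a unit vector $\xi$, Lemma 3.1 therefore applies to

$$V(t)=\frac{(F'(p(t))-F'(y))^T\xi}{L\|h\|}.$$

If $h^{(j)}\ne0$, the $j$th entry of $([x,y;F]-F'(y))^T\xi/(L\|h\|)$ is an average of $V^{(j)}$. If $h^{(j)}=0$, it differs from a value of $V^{(j)}$ by at most $1/(2\sqrt k)$. This vector thus has norm at most $\|V\|_*+1/2$. ∎

Let $R_k^{\mathrm{fr}}$ be the supremum of all $R$ such that, for every $F$ satisfying $(\mathcal C)$, the frozen method is well defined and converges to $x_*$ from every untied pair in $U(x_*,R)$. Define $R_k^{\mathrm{sec}}$ likewise for the secant method.

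THEOREM 3.3. *As $k\to\infty$,*

$$R_k^{\mathrm{fr}}=\frac{\pi+o(1)}{4L\log k},\qquad R_k^{\mathrm{sec}}=\frac{2\pi+o(1)}{3\sqrt3\,L\log k}.$$

*Proof.* The upper bounds are established in Examples 4.3 and 4.4. Here we prove the lower bounds.

Suppose first that $(4K+3L)R<1$. While the frozen iterates stay in $U(0,R)$, Lemma 3.2 gives $\|E_n\|\le(2K+L)R<1$, whichever earlier pair defines $B_n$. Since $\|G(x)\|\le L\|x\|^2/2$, (1.4) yields

$$\|x_{n+1}\|\le\frac{(2K+3L/2)R}{1-(2K+L)R}\,\|x_n\|.$$

The factor is less than $1$. By induction, $R_k^{\mathrm{fr}}\ge1/(4K+3L)$.

For the secant method, suppose that $q:=(\tfrac{3\sqrt3}2K+5L)R<1$. Write $x=x_{n-1}$, $y=x_n$ and $h=x-y$, and assume $\rho:=\max(\|x\|,\|y\|)<R$. Then

$$\|E_n\|\le K\|h\|+L\rho<1,\qquad\|E_nh\|=\|G(x)-G(y)\|\le L\rho\|h\|.$$

So $z=x_{n+1}$ is defined. Put $\rho'=\max(\rho,\|z\|)$, and denote components orthogonal to $h$ by the subscript $\perp$. Splitting $y-z$ in (1.4) into its components along $h$ and orthogonal to $h$ gives

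$$\|z\|\le K\|h\|\,\|y_\perp-z_\perp\|+5L\rho\rho'.$$

Write $\|y_\perp\|=\rho\cos\phi$ with $0\le\phi\le\pi/2$. Since $x_\perp=y_\perp$, we have $\|h\|\le2\rho\sin\phi$. Consequently,

$$\|h\|\,\|y_\perp-z_\perp\|\le2\rho\rho'\sin\phi\,(1+\cos\phi)\le\tfrac{3\sqrt3}2\rho\rho'.$$

Thus $\|z\|\le q\rho'$. This forces $\rho'=\rho$, so $\|x_{n+1}\|\le q\max(\|x_{n-1}\|,\|x_n\|)$. Hence $R_k^{\mathrm{sec}}\ge1/(\tfrac{3\sqrt3}2K+5L)$. ∎

**4. Extremal examples.** In all four examples, $x_*=0$ and $F(x)=x+G(x)$.

The first two use the following observation. Suppose that $G$ satisfies $(\mathcal A_2)$ and $(\mathcal A_3)$ and vanishes outside an annulus $r_1<\|x\|<r_2$. Put

$$G^\sharp(x)=\sum_{i\ge0}\rho^iG(\rho^{-i}x),\qquad\rho=r_1/r_2.\tag{4.1}$$

The terms are nonzero on disjoint annuli. Subdividing segments shows that $G^\sharp$ has the same constants $\varepsilon,\delta$. If a run of either method evaluates $G$ only in the original annulus and on a line through $0$ where $G$ vanishes, then its dilates by $\rho^i$ are runs for $G^\sharp$.

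EXAMPLE 4.1 (proof of Theorem 2.3(a)). Choose $\ell$ with $2\ell\in\{k-4,k-3\}$. Let

$$p_j=e_1+\dots+e_j,\qquad v=\sum_{j=3}^{2\ell}(-1)^{j-1}e_j,\qquad\xi=v/\|v\|.$$

Since $\|v\|\ge\sqrt{k-6}$, we may decrease $\varepsilon$ so that $1/2<\varepsilon\|v\|<1$. For $0\le\eta\le1/4$, define $G=-\varepsilon g\xi$, where

$$g(x)=\max\Big\{0,\ \max_{2\le i\le\ell}\big(1-\|x-p_{2i-1}\|\big),\ \min\big(\eta,1-\|x-p_k\|\big)\Big\}.$$

The function $g$ is $1$-Lipschitz and equals $\eta$ on $U(p_k,1/2)$. Its compact support misses the line $\mathbb R\xi$, because all the centers have their first two coordinates equal to $1$. For $\eta=0$, direct evaluation gives $[p_k,0;g]=v^T$.

Take $\eta>0$ small, and let $x_{-1},x_0\in U(p_k,\eta)$ be any untied pair. Its vertices lie in $U(p_k,1/2)$, so $B_0=I$ and $x_1=\varepsilon\eta\xi$. The pair $x_0,x_1$ is untied, and

$$B_1\xi=(1-\theta)\xi,\qquad\det B_1=1-\theta,\qquad\theta=\varepsilon[x_0,x_1;g]\xi.$$

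As $\eta\to0$, $\theta$ tends to $\varepsilon\|v\|$ uniformly in the starting pair. Hence $1/2<\theta<1$ for small $\eta$.

On $\mathbb R\xi$ the mapping $F$ is the identity, and any two points are tied. By induction, the frozen method keeps $B_1$ forever, and

$$x_{n+1}=-\frac\theta{1-\theta}\,x_n,\qquad n\ge1.\tag{4.2}$$

Thus $\|x_n\|\to\infty$. Now apply (4.1), with an annulus containing the support of $g$ and all the vertices used, apart from those on $\mathbb R\xi$. ∎

EXAMPLE 4.2 (proof of Theorem 2.3(b)). We may assume $\kappa_0<1$.

*The cycle.* For positive integers $p,q$, put $m=2p+q$ and $t=q/(p+q)$. Define sequences of period $4$ by

$$(a_0,a_1,a_2,a_3)=(1,-t,-1,t),\qquad(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(1,1,-1,-1).$$

Let $z_n\in\mathbb R^m$ consist of $p$ copies of $a_n$, then $p$ copies of $a_{n+1}$, then $q$ copies of $(-1)^n(1-t)$. Form $v_n$ in the same way from $\sigma_n$, $\sigma_{n+1}$ and $(-1)^n$. Since $pt=q(1-t)$,

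$$\langle v_n,z_{n-1}-z_n\rangle=0,\qquad\langle v_n,z_n-z_{n+1}\rangle=2p(1+t),\qquad\|z_n\|^2=p(1+t).\tag{4.3}$$

Let $\ell=\lfloor k/m\rfloor$ and $M=5m$, with $k$ so large that $\ell>2M$. Repeat $z_n$ periodically to obtain $Z_n\in\mathbb R^k$. This vector has $\ell$ complete blocks and possibly one incomplete block. Obtain $V_n$ from $v_n$ in the same way, but put zeros in the first $M$ blocks, the last $M$ complete blocks, and the incomplete block. Set

$$T=\langle V_n,Z_n-Z_{n+1}\rangle=2p(1+t)(\ell-2M),\qquad\varepsilon=\max_n\|Z_n\|/T.$$

As $k\to\infty$,

$$\varepsilon^2k\to\frac m{4p(1+t)}=\frac{2-t}{4(1-t^2)}.$$

At $t=2-\sqrt3$, the last expression equals $((1+\sqrt3)/4)^2$. We can therefore fix $p,q$ so that $\varepsilon\sqrt k\le\kappa_0$ for all large $k$.

*The mapping.* Let $|x|_M$ be the sum of the $M$ largest absolute values of the coordinates of $x$. This is a norm, with $|e_j|_M=1$ and $|x|_M\le\sqrt M\|x\|$. Distances in the rest of this construction refer to it.

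Let $S_n$ be the set of vertices of $(Z_{n-1},Z_n)$, and put $f_n(x)=\langle V_n,x-Z_n\rangle$ on $S_n$. By (4.3), a completely traversed block contributes zero to $f_n$. Hence $|f_n|\le2m$. A difference of two values of $f_n$ involves at most $2m$ remaining coordinates, so $f_n$ is $1$-Lipschitz.

Let $S_n'=\{x\in S_n:f_n(x)\ne0\}$. A point of $S_n'$ has its first $M$ blocks equal to $z_{n-1}$ and its last $M$ complete blocks equal to $z_n$. Every point of $S_{n'}$ has at least one of these two properties with $n'$ in place of $n$. The points $0,z_0,\dots,z_3$ are at least $1$ apart in the maximum norm. Therefore $S_n'$ is at distance at least $M$ from $0$, and from $S_{n'}$ whenever $n'\not\equiv n\pmod4$.

Extend $f_n$ by McShane's formula $x\mapsto\min_{y\in S_n}(f_n(y)+|x-y|_M)$ [10]. Truncate the extension to the interval $[-b_n(x),b_n(x)]$, where

$$b_n(x)=\max\{0,\,2m-\operatorname{dist}(x,S_n')\}.$$

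The resulting function $g_n$ is $1$-Lipschitz and equals $f_n$ on $S_n$. It vanishes near $0$ and on the other three vertex sets. Since $M>4m$, the four supports are disjoint compact sets. Hence

$$G=\frac1T\sum_{n=0}^3g_nZ_{n+1}$$

satisfies $\|G(x)-G(y)\|\le\varepsilon|x-y|_M$. Conditions $(\mathcal A)$ thus hold with $\delta=\sqrt M\,\varepsilon$.

*The iteration.* Consecutive points $Z_n$ are untied, $G(Z_n)=0$, and

$$[Z_{n-1},Z_n;G]=Z_{n+1}V_n^T/T.$$

This matrix has norm at most $\varepsilon\sqrt k<1$ and maps $Z_n-Z_{n+1}$ to $Z_{n+1}$. By (1.4), $x_n=Z_n$ is a $4$-cycle. No vertex is zero, so (4.1) produces such cycles in every neighborhood of $0$. ∎

**A quadratic form.** The last two examples share a construction. Let $k$ be large, and let $\ell$ be the largest power of $2$ with $2\ell<k$. Write $z\in\mathbb R^k$ as $\ell$ blocks $z_1,\dots,z_\ell\in\mathbb R^2$, followed by a *tail* of $k-2\ell$ coordinates. For $x\in\mathbb R^2$, let $\hat x$ have all blocks equal to $x/\sqrt\ell$ and all tail entries equal to $x^{(1)}/k$. Then $\|\hat x\|\le\sqrt{1+1/k}\,\|x\|$.

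Let $N\ge4$ divide $\ell$, and define an $N\times N$ matrix by

$$H_{ii}=0,\qquad H_{ij}=\frac1N\cot\frac{\pi(i-j)}N\quad(i\ne j).$$

It is circulant and antisymmetric, with zero row sums. The identity $\cot s\,\sin2rs=1+2\sum_{j=1}^{r-1}\cos2js+\cos2rs$ gives

$$\sum_{d=1}^{N-1}\cot\frac{\pi d}N\,\sin\frac{2\pi rd}N=N-2r,\qquad1\le r<N.$$

Thus the eigenvalues of the normal matrix $H$ have moduli $0$ and $|1-2r/N|$, and $\|H\|\le1$.

Partition $\{1,\dots,\ell\}$ into consecutive groups of length $N$. Select a family of groups that is symmetric under $j\mapsto\ell+1-j$ and covers a fraction $\vartheta$ of the indices. Put

$$Q(z)=\sum_{J\text{ selected}}\big\langle(z_j^{(1)})_{j\in J},\,H(z_j^{(2)})_{j\in J}\big\rangle.$$

Then $\|Q''\|\le1$. Also $Q(z)=Q(Pz)$, where the orthogonal projection $P$ subtracts the mean block within each selected group and sets all other coordinates to zero.

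Let $x,y\in\mathbb R^2$ be untied, let $h=x-y$, and let $p_j$ be the vertices of $(\hat x,\hat y)$. Antisymmetry and the zero row sums give, for $j\le\ell$,

$$Q(p_{2j})=0,\qquad Q(p_{2j-1})=\omega_jh^{(1)}h^{(2)}.\tag{4.4}$$

Here $\omega_j=(\ell N)^{-1}\sum_{d=1}^{r-1}\cot(\pi d/N)$ if $j$ is the $r$th index of a selected group, and $\omega_j=0$ otherwise. These weights satisfy $\omega_j=\omega_{\ell+1-j}$, and

$$\Lambda:=\sum_j\omega_j=\frac\vartheta{N^2}\sum_{1\le d<N/2}(N-2d)\cot\frac{\pi d}N=\frac\vartheta\pi\log N+O(1).\tag{4.5}$$

If $Y:\mathbb R^k\to\mathbb R^k$ does not depend on the tail, then (1.2) and (4.4) yield

$$[\hat x,\hat y;QY]\,\hat d=\det(d,h)\sum_j\omega_jY(p_{2j-1}),\qquad d\in\mathbb R^2.\tag{4.6}$$

EXAMPLE 4.3 (upper bound for $R_k^{\mathrm{fr}}$). Take $N=\ell$, $\vartheta=1$, $e=(0,1)$ and $G(z)=LQ(z)\hat e$. This quadratic system satisfies $(\mathcal C)$.

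Choose $\rho$ with $\theta:=2L\Lambda\rho\in(1/2,1)$. Let $x=(\rho,2\eta)$ and $y=(-\rho,\eta)$, where $\eta>0$. Start from $x_{-1}=\hat x$ and from the point $x_0$ obtained by replacing the tail of $\hat y$ by zeros. This pair is untied. The mapping $G$ does not depend on the tail, so (4.6) gives

$$E_0\hat e=-\theta\hat e,\qquad E_0x_0=-3L\Lambda\rho\eta\,\hat e.$$

The range of $E_0$ is $\mathbb R\hat e$, so $B_0$ is invertible. As $G(x_0)=0$, the point $x_1=B_0^{-1}E_0x_0$ is a nonzero multiple of $\hat e$.

Both $x_0$ and $\hat e$ have zero tail, and $G$ vanishes on $\mathbb R\hat e$. Hence the frozen method keeps $B_0$ forever, (4.2) holds, and the iterates diverge. Letting $\eta\to0$ and $\theta\to1/2$, we obtain from (4.5)

$$R_k^{\mathrm{fr}}\le\frac1{4L\Lambda}=\frac{\pi+o(1)}{4L\log k}.\qquad∎$$

EXAMPLE 4.4 (upper bound for $R_k^{\mathrm{sec}}$). Fix $\eta\le1/4$, a negative power of $2$. Let $N$ be the largest power of $2$ not exceeding $\ell/\log\ell$. Select the groups contained in $(\eta\ell,(1-\eta)\ell]$. For large $k$ we have $\vartheta=1-2\eta$, and

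$$\Lambda=\frac{1-2\eta+o(1)}\pi\log k,\qquad\zeta:=\sqrt{N/\ell}\to0.$$

*The mapping.* Fix a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$ and satisfies $|r\chi'(r)|,|r^2\chi''(r)|\le\eta$. A sufficiently slowly varying function of $\log r$ will do. Put

$$g(z)=\chi(\|Pz\|/\zeta)\,Q(z).$$

The first factor has gradient of norm at most $\eta/\|Pz\|$ and Hessian of norm at most $\eta/\|Pz\|^2$. Also $|Q(z)|\le\|Pz\|^2/2$ and $\|Q'(z)\|\le\|Pz\|$. Hence

$$\|g''\|\le1+3\eta,\qquad|g|+\|g'\|\le C(\eta)\zeta.\tag{4.7}$$

If $\|x-y\|\le4$, every vertex $z$ of $(\hat x,\hat y)$ has $\|Pz\|\le4\zeta$, since at most one group is nonconstant. Thus $g=Q$ at these vertices.

Fix an equilateral triangle inscribed in the unit circle of $\mathbb R^2$, with no side parallel to an axis. Choose a smooth, compactly supported $u:\mathbb R^2\to\mathbb R^2$, with $\|u\|\le1+\eta$, such that for each of the three clockwise labelings $(a,b,c)$ of the corners,

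$$u(\xi)=\big(\tfrac73+\tfrac83\langle c,\xi\rangle\big)c\quad\text{near }\{b+s(a-b):\eta\le s\le1-\eta\}.\tag{4.8}$$

This is possible because the three segments are disjoint and the right side equals $c$ on the corresponding segment. Define

$$\Pi z=\frac{\sqrt\ell}{\ell-1}\Big(\sum_{j=2}^\ell z_j^{(1)},\ \sum_{j=1}^{\ell-1}z_j^{(2)}\Big),\qquad G(z)=\frac2{3\sqrt3\,\Lambda}\,g(z)\,\widehat{u(\Pi z)}.$$

Then $G(0)=0$ and $G'(0)=0$. Since $\|\Pi\|\le2$ and $u$ does not depend on $k$, (4.7) gives

$$L_k:=\sup\|G''\|\le\frac{2\pi}{3\sqrt3\,\log k}\left(\frac{(1+3\eta)(1+\eta)}{1-2\eta}+o(1)\right).\tag{4.9}$$

*The cycle.* For the vertices of $(\hat x,\hat y)$ we have $\Pi p_{2j-1}=y+\frac{j-1}{\ell-1}(x-y)$. If $(x,y)$ is near $(a,b)$, then (4.8) applies at all such points with $\omega_j\ne0$. The range of $[\hat x,\hat y;G]$ therefore lies in $\mathbb R\hat c$. Since (4.8) is affine and the weights are symmetric, (4.6) becomes

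$$[\hat x,\hat y;G]\,\hat d=\frac2{3\sqrt3}\det(d,x-y)\big(\tfrac73+\tfrac43\langle c,x+y\rangle\big)\hat c.\tag{4.10}$$

In particular $[\hat a,\hat b;G]\hat c=-\frac23\hat c$, so $[\hat a,\hat b;F]$ is invertible.

Let $x_{n-1}=\lambda\hat a$ and $x_n=\mu\hat b$, with $\lambda,\mu$ near $1$. Then $G(x_n)=0$, and (1.4) and (4.10) give $x_{n+1}=\nu\hat c$, where

$$3\nu=\big(\tfrac73-\tfrac23(\lambda+\mu)\big)(\lambda\mu+\mu\nu+\nu\lambda).$$

This determines a smooth function $\nu(\lambda,\mu)$ with $\nu(1,1)=1$, and differentiation shows that both its partial derivatives vanish at $(1,1)$. So $\hat a,\hat b,\hat c$ is a $3$-cycle without ties, and it attracts nearby pairs of this form.

The cycle in fact attracts all nearby starting pairs in $\mathbb R^k\times\mathbb R^k$. By continuity, the first four iterates stay close to it. By (1.4), $x_1$ and $x_2$ lie in the plane $\{\hat x:x\in\mathbb R^2\}$, which contains the values of $G$. Then $x_3$ and $x_4$ are multiples of points of the cycle, and the preceding paragraph applies.

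*Scaling.* The mapping $\rho F(z/\rho)$, with $\rho=L_k/L$, satisfies $(\mathcal C)$ with constant $L$. It has an attracting cycle within distance $\rho\sqrt{1+1/k}$ of its solution. Using (4.9), and letting first $k\to\infty$ and then $\eta\to0$, we obtain

$$\limsup_{k\to\infty}R_k^{\mathrm{sec}}L\log k\le\frac{2\pi}{3\sqrt3}.$$

This completes the proof of Theorem 3.3. ∎

REMARK 4.5. In Example 4.4, (4.7) also gives $\sup\|F'-I\|\to0$. For large $k$, Newton's method therefore converges on this system from every starting point, while both two-point methods fail on an open set of starting pairs.

The cycles in Examples 4.2 and 4.4 have no ties. Hence no other rule for treating ties can improve the constants $(1+\sqrt3)/4$ and $2\pi/(3\sqrt3)$.
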